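# Robust and Asynchronous Contingency MPC based on Safe Sets: Collision Avoidance and Deadlock Resolution without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing contingency MPC schemes for nonlinear agents that do not communicate guarantee recursive feasibility and collision avoidance for exact models, exact and undelayed measurements, and a common clock. They do not exclude deadlocks. This paper introduces a safe-set update under which both guarantees hold with bounded disturbances and estimation errors, finite sensing range, lost observations, and unrelated clocks. Delays may be arbitrarily long, provided that an agent can bound the age of each observation it uses. For head-on encounters of double integrators, the update attains the optimal sensing-range threshold. A second result concerns deadlocks. Under bounded asynchrony and local maneuverability, a randomized version of the scheme brings all agents to their private references almost surely, in any bounded workspace in which a centralized solution with a stated clearance exists.

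**Key words:** Decentralized MPC; Contingency MPC; Asynchronous systems; Robustness; Collision avoidance; Recursive feasibility; Deadlock resolution

## 1 Introduction

An agent that cannot communicate must infer from observations which part of the workspace it may use. With exact and simultaneous observations, all agents can compute the same division of space. With noise or delay their computations differ, and a safety proof can no longer rely on agreement between them.

### 1.1 Literature overview

*Contingency MPC without communication.* Contingency MPC keeps a backup plan next to a performance plan [1]. Schildbach [13] applied it to linear agents that do not communicate. Studt and Schildbach [16] treated nonlinear agents, using state-generated safe sets, a tail-containment constraint, and a freeze-or-shift (FoS) update. Their Theorems 1 and 2, on recursive feasibility and collision avoidance, are the starting point of this paper. The same authors later obtained finite sensing by means of stored separating half-spaces [17] and built a safety filter on that update [18]. All three papers assume exact dynamics, exact current measurements, and common sampling instants. Robustness to disturbances, estimation errors, delays, and asynchrony is listed as open in [16], and model uncertainty and imperfect sensing are still open in [18]. None of them guarantees arrival at the references.

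*Asynchronous planning with communication.* MADER [19] and Robust MADER [6] broadcast trajectories and check them before committing. Şenbaşlar and Sukhatme [14] combine past separating hyperplanes with messages. Yared et al. [20] reserve paths over a network, and Okumura et al. [12] let agents on a graph request a vertex before entering it.

*Other approaches without communication.* Buffered Voronoi cells [22] have been extended to uncertain measurements and higher-order dynamics [15]. The rule-based Lloyd algorithm [2] needs no synchronization. Its safety and convergence theorems concern a single-integrator control law, and convergence is to a goal region in an unbounded convex space.

*Ideas used from other work.* The separation argument below is the flag principle of mutual exclusion: of two processes that each raise a flag and then look, at least one sees the other's flag [4,8]. Disturbances are handled by standard tubes [10,11]. The deadlock analysis uses a pebble-motion graph [7] and two modes resembling the content and discontent moods of trial-and-error learning [9,21].

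### 1.2 Contributions

The main observation is that tail containment turns the generated set of [16] into a flag for every point of the workspace. An agent may claim a point if its own generated set has covered it since before an observation in which no other generated set did. No agent has to reproduce the decisions of another. The contributions are:

- **C1** Recursive feasibility and collision avoidance, also between samples, under disturbances, estimation errors, delays, asynchrony, finite sensing, and plug-and-play operation (Theorems 1 and 2).
- **C2** Convergence to a single equilibrium under a modified decrease constraint, without assuming that the terminal equilibrium becomes constant (Proposition 1).
- **C3** A rounding of the safe sets that prevents the team from becoming trapped, and almost sure arrival of all agents for every task with sufficient clearance (Lemma 2 and Theorem 3).
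- **C4** A lower bound on the sensing range in head-on encounters, which the scheme matches (Proposition 2).

## 2 Preliminaries and problem statement

### 2.1 Notation

Write $\mathbb Z_a^b=\{a,\dots,b\}$ and $\mathcal I=\{1,\dots,M\}$. In the position space $\mathbb R^{n_p}$, $\mathbb B(c,R)$ is the closed Euclidean ball, $\square(c,R)=c+[-R,R]^{n_p}$, and $\oplus$ is the Minkowski sum.

Physical time $\tau$ ranges over $\mathbb T=\mathbb R_+$, or over $\mathbb T=T_s\mathbb Z_+$ for a purely sampled model. Time intervals are intersected with $\mathbb T$. Agent $i$ has its own sampling instants $\tau_i(0)<\tau_i(1)<\cdots$ in $\mathbb T$, which tend to infinity. The index $t$ counts local steps, and $I_i(t)=[\tau_i(t),\tau_i(t+1))$. The instants of different agents are unrelated. Agent $i$ is *present* from $\tau_i(0)$ until it leaves, if it ever does. It is *initial* if $\tau_i(0)=0$.

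### 2.2 Agent dynamics and constraints

Agent $i$ has true state $x_i(\tau)$, input $u_i(\tau)$, and position $p_i=C_ix_i$. It plans with a nominal model

$$z_i(t+1)=f_i(z_i(t),v_i(t)),\qquad (z_i(t),v_i(t))\in\mathcal Z_i. \tag{1}$$

The nominal state is a controller variable and is therefore known exactly. Let $\bar{\mathcal Z}_i\subseteq\mathcal Z_i$ be a set of equilibrium pairs of (1). Their state components are called *rest states*. The private reference $z_i^{\rm ref}$ is a rest state with position $p_i^{\rm ref}=C_iz_i^{\rm ref}$.

**Assumption 1 (Tube tracking).** Each agent has a set-valued map $E_i$ and a tracking controller with the following property. If (1) holds up to step $t$, then

$$x_i(\tau)\in E_i(z_i(t))\subseteq\mathcal X_i,\qquad u_i(\tau)\in\mathcal U_i\qquad\forall\tau\in I_i(t).$$

The tube $E_i$ accounts for disturbances, model mismatch, errors in the agent's own state estimate, and motion between samples. Section 7 gives an example.

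### 2.3 Collision model and safety objective

Let $\mathcal W$ be the workspace with the static obstacles removed. The body of agent $i$ is $\mathbb B(p_i(\tau),r_i)$. At every $\tau\in\mathbb T$, the bodies of the agents present must be pairwise disjoint and contained in $\mathcal W$. No messages are exchanged.

## 3 Local safe sets

As in [16], a generator $\Gamma_i$ assigns a subset of $\mathbb R^{n_p}$ to each state. Its shape is arbitrary. Put $\Gamma_i[\tau]=\Gamma_i(x_i(\tau))$ while agent $i$ is present, and $\Gamma_i[\tau]=\emptyset$ otherwise. For planning, choose a *footprint* $B_i(z)$ and an *inner generated set* $G_i(z)$ such that

$$\mathbb B(C_ix,r_i)\subseteq B_i(z),\qquad G_i(z)\subseteq\Gamma_i(x)\qquad\forall x\in E_i(z). \tag{2}$$

**Assumption 2 (Sound reports).** At each step $t\ge1$, the sensors of agent $i$ deliver a *report* consisting of an index $\sigma_i(t)\in\mathbb Z_0^t$ and a set $F_i(t)\subseteq\mathbb R^{n_p}$. For every $q\in F_i(t)$ and every $j\ne i$, there is an instant $s$ in the *window* $[\tau_i(\sigma_i(t)),\tau_i(t)]$ with $q\notin\Gamma_j[s]$.

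The instant $s$ is unknown and may depend on $q$ and $j$. Windows need not have bounded length. A lost observation is represented by $F_i(t)=\emptyset$. Define

$$H_i(t)=\bigcap_{k=\sigma_i(t)}^{t}G_i(z_i(k)). \tag{3}$$

The agent's own generated set covers $H_i(t)$ throughout the window.

**Remark 1 (Noisy sensing with finite range).** Suppose that $\Gamma_j(x)\subseteq\mathbb B(C_jx,R_{\max})$ for all $j$ and $x$. Let a scan at some instant $s$ of the window detect all agents within distance $2R_{\max}$. For each detected agent, let $\hat\Gamma_j\supseteq\Gamma_j[s]$, for example the union of $\Gamma_j(x)$ over all states consistent with the measurement. Then

$$F_i(t)=H_i(t)\setminus\bigcup_{j\text{ detected}}\hat\Gamma_j \tag{4}$$

is sound. Indeed, $H_i(t)\subseteq\mathbb B(p_i(s),R_{\max})$, and at time $s$ the generated set of an undetected agent misses this ball. The range $2R_{\max}$ is the one used in [17] without noise or delay. Neighbors need not be identified from one scan to the next.

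**Remark 2 (The exact case).** The setting of [16] corresponds to $\mathbb T=T_s\mathbb Z_+$, common sampling instants, $E_i(z)=\{z\}$, $B_i(z)=\mathbb B(C_iz,r_i)$, $G_i=\Gamma_i$, and $\sigma_i(t)=t$, with $F_i(t)$ the complement of the other agents' generated sets.

## 4 Decentralized contingency MPC formulation

### 4.1 Decision variables and constraints

Fix a contingency horizon $N\ge1$. Let $S_i(t)$ be the active safe set, defined in Section 5.

**Definition 1 (Maneuver).** A *maneuver* of agent $i$ is a sequence $Y=(y_k)_{k=0}^N$ of pairs $y_k=(z_k,v_k)\in\mathcal Z_i$ such that

$$z_{k+1}=f_i(z_k,v_k)\quad(k<N),\qquad y_N\in\bar{\mathcal Z}_i, \tag{5a}$$

$$B_i(z_l)\subseteq\mathcal W\cap G_i(z_k)\qquad(0\le k\le l\le N). \tag{5b}$$

Its footprint is $B_i(Y)=\bigcup_kB_i(z_k)$, and its *shift* is $Y^+=(y_1,\dots,y_N,y_N)$. It is *feasible at step $t$* if

$$z_0=z_i(t),\qquad B_i(Y)\subseteq S_i(t). \tag{5c}$$

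Condition (5b) is the tube version of the obstacle and tail-containment constraints of [16].

### 4.2 Local finite-horizon optimal control problem

The local finite-horizon optimal control problem (FHOCP) minimizes an arbitrary cost over a feasible maneuver $Y$ and a performance trajectory that obeys (1) and starts with $y_0$. The maneuver itself, truncated or extended by its terminal pair, is such a trajectory. Hence the FHOCP is feasible exactly when a feasible maneuver exists.

The selected maneuver is denoted $Y_i(t)$, and its first input is $v_i(t)$. The results below do not require it to be optimal.

### 4.3 Optional decrease constraint

Let $V_i^{\rm c}\ge0$, $\ell_i^{\rm c}(0)=0$, and $\ell_i^{\rm c}(e)\ge\alpha_i(\|e\|)$ for some $\alpha_i\in\mathcal K_\infty$. Set

$$J_i^{\rm c}(Y)=\sum_{k=0}^{N-1}\ell_i^{\rm c}(y_k-y_N)+V_i^{\rm c}(y_N).$$

With $\bar y_i(t)$ the terminal pair of $Y_i(t)$ and $\omega\ge0$, an agent may additionally require

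$$J_i^{\rm c}(Y_i(t))+\omega\|\bar y_i(t)-\bar y_i(t-1)\|\le J_i^{\rm c}(Y_i(t-1)^+). \tag{6}$$

For $\omega=0$, this is the Lyapunov-type constraint of [16].

## 5 Keep-and-claim update of the local safe sets

At step $t\ge1$, agent $i$ chooses any *kept set* $L_i(t)$ with

$$B_i(Y_i(t-1)^+)\subseteq L_i(t)\subseteq S_i(t-1)\cap G_i(z_i(t)), \tag{7}$$

and adds the points that it may claim:

$$S_i(t)=L_i(t)\cup\big(F_i(t)\cap H_i(t)\big). \tag{8}$$

With the smallest choice in (7), the agent stores only its own plan and its own nominal states over the window.

**Algorithm 1 (run by agent $i$ at each of its steps $t\ge1$).**

1. Read the report and compute $S_i(t)$ from (7)–(8).
2. Select a feasible maneuver $Y_i(t)$, for example from the FHOCP. If none has been computed, take $Y_i(t-1)^+$.
3. Pass $(z_i(t),v_i(t))$ to the tracking controller and advance (1).

**Remark 3 (Relation to FoS).** In the exact case, FoS shifts the set of agent $i$ only if its generated set meets no other generated set. Rule (8) then also returns the whole generated set. If generated sets overlap, (8) still grants all uncontested points. On the overlap, the sets produced by the two rules need not be nested.

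**Remark 4 (Computation time).** An agent may follow its shifted plan for $c$ steps while a solver runs. With the largest choice in (7), $S_i(t+c)$ contains $S_i(t)\cap\bigcap_{k=t}^{t+c}G_i(z_i(k))$. This set is known at step $t$, so a maneuver computed for it and starting at $z_i(t+c)$ is feasible when it takes effect.

### 5.1 Plug-and-play operation

**Assumption 3 (Initialization and joins).** At its step $0$, each agent has a set $S_i(0)\subseteq G_i(z_i(0))$ and selects a feasible maneuver. The sets $S_i(0)$ of the initial agents are pairwise disjoint. An agent that joins later satisfies $S_i(0)\cap\Gamma_j[\tau_i(0)]=\emptyset$ for all $j\ne i$.

Joins do not have to wait for the common shift required in [16]. Agents may leave at any time.

### 5.2 Deadlock resolution

This subsection is needed only for Lemma 2 and Theorem 3. Here $\mathbb T=\mathbb R_+$, positions are continuous in time, $\mathcal W$ is bounded, all agents are initial and remain present, and (6) is not imposed.

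Random exploration alone need not resolve deadlocks, because motions can be irreversible. For instance, a noisy sensor may report a narrow gap as clear once and never again. To prevent this, all sets are rounded to a common lattice.

*Rounded sets.* Fix $h>0$ and put $\Lambda=h\mathbb Z^{n_p}$ and $\lambda=h\sqrt{n_p}$. For $a\in\Lambda$, define the *cell* $Q(a)=\square(a,h/2)$ and the *tile* $K_i(a)=Q(a)\oplus\mathbb B(0,r_i)$. Call $a$ *free* for agent $i$ if $K_i(a)\subseteq\mathcal W$. For $P\subseteq\mathbb R^{n_p}$, let

$$\langle P\rangle=\{a\in\Lambda:Q(a)\cap P\ne\emptyset\},\qquad K_i\langle P\rangle=\bigcup_{a\in\langle P\rangle}K_i(a).$$

The generator and the footprint are taken to be

$$\Gamma_i(x)=K_i\langle\Omega_i(x)\rangle,\qquad B_i(z)=K_i\langle P_i(z)\rangle. \tag{9}$$

Here $\Omega_i(x)$ is a set of positions, such as a braking region, and $P_i(z)$ is a convex set containing $C_iz$ and $C_iE_i(z)$. The *shadow* of a position $p$ is

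$$\Sigma_i(p)=\bigcup\{K_i(a):a\in\Lambda,\ \|a-p\|_\infty<h\}.$$

It satisfies

$$\Sigma_i(p)\subseteq\mathbb B(p,r_i+\tfrac32\lambda),\qquad \Sigma_i(a)=K_i(a)\quad\text{for }a\in\Lambda. \tag{10}$$

Fix $a_i^*\in\Lambda$ with $p_i^{\rm ref}\in Q(a_i^*)$.

**Assumption 4 (Local maneuverability).** For each agent $i$:

(a) Every rest state $z$ satisfies $P_i(z)\subseteq\operatorname{int}\square(C_iz,h/2)$, so that $B_i(z)\subseteq\Sigma_i(C_iz)$. For every free $a$, a rest state $o_i(a)$ with position $a$ is given.

(b) From every rest state $z$ with $B_i(z)\subseteq\mathcal W$, a *centering* maneuver with footprint $B_i(z)$ leads to some $o_i(a)$.

(c) Let $a$ be free. Let the target $g$ be $o_i(b)$ for a free $b$ with $\|b-a\|=h$, or $z_i^{\rm ref}$ if $a=a_i^*$ and $B_i(z_i^{\rm ref})\subseteq\mathcal W$. Then there is a rest state $z^{\rm d}$, the *door*, with $B_i(g)\subseteq G_i(z^{\rm d})$. An *approach* maneuver with footprint $K_i(a)$ leads from $o_i(a)$ to $z^{\rm d}$. A *crossing* maneuver with footprint in $K_i(a)\cup B_i(g)$ leads from $z^{\rm d}$ to $g$.

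This assumption involves one agent at a time and distances of about one cell. One maneuver is fixed for each case, and these form the agent's *library*. At most $4n_p+3$ of them start at any given state.

Each report now also carries a proximity *alarm*, computed from the measured positions.

**Assumption 5 (Timeliness and resolution).** There are constants $T_{\min},\Delta>0$, which the agents need not know, such that for each agent $i$:

(a) $T_{\min}\le\tau_i(t+1)-\tau_i(t)\le\Delta$ for all $t$.

(b) Every closed time interval of length $\Delta$ contains the window of an *accurate* report. Accuracy is a condition only on windows during which each agent $j\in\mathcal I$ has a constant nominal rest state, with position $\bar p_j$. It then requires
$$F_i(t)\supseteq H_i(t)\setminus\bigcup_{j\ne i}\Sigma_j(\bar p_j),$$
and it requires an alarm if $\|\bar p_i-\bar p_j\|\le r_i+r_j+3\lambda$ for some $j\ne i$.

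(c) No alarm is raised if all agents have had constant nominal rest states for the last $\Delta$ time units and $\|\bar p_i-\bar p_j\|\ge r_i+r_j+4\lambda$ for all $j\ne i$.

**Algorithm 2 (selection in line 2 of Algorithm 1).** Each agent is either *awake* or *parked*, and starts awake. A parked agent keeps the constant maneuver at its reference. After an alarm, it is awake from its next step on. An awake agent draws its action at random. Each of the following options, when available, has probability at least $\pi_0>0$:

- **O1** Continue with $Y_i(t-1)^+$.
- **O2** Start a feasible library maneuver (one option for each such maneuver).
- **O3** If $z_i(t)=z_i^{\rm ref}$, take the constant maneuver at the reference and park.

The remaining probability may go to any feasible maneuvers. In particular, the FHOCP solution may be used with probability $1-(4n_p+5)\pi_0$. The maneuver in O3 is feasible because the shifted plan is feasible and starts at the same state.

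Disturbances, sampling instants, and reports may be chosen by an adversary who respects the assumptions and knows the whole past, but not future random draws.

## 6 System-theoretic analysis

Safety is treated first, followed by convergence and the sensing range. The proofs are in the Appendix.

**Lemma 1 (Asynchronous disjointness).** Under Assumptions 1–3, if agents $i\ne j$ are present at a time $\tau\in I_i(t_i)\cap I_j(t_j)$, then $S_i(t_i)\cap S_j(t_j)=\emptyset$.

**Theorem 1 (Recursive feasibility).** Under Assumption 3, Algorithm 1 is well defined and the FHOCP of every agent is feasible at each of its steps. This holds for all reports and all earlier selections of feasible maneuvers, with or without (6).

**Theorem 2 (Closed-loop collision avoidance).** Under Assumptions 1–3, at every $\tau\in\mathbb T$ the true bodies of the agents present are pairwise disjoint and lie in $\mathcal W$, and their true states and inputs satisfy $x_i(\tau)\in\mathcal X_i$ and $u_i(\tau)\in\mathcal U_i$.

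These statements include joins and leaves. They need no bound on the age of reports, the number of lost reports, or the time between successful optimizations. In the exact case, they give the guarantees of [16, Theorems 1 and 2] for the update (8).

**Proposition 1 (Convergence to a fixed equilibrium).** Let Assumption 3 hold and let $\bar{\mathcal Z}_i$ be closed. If agent $i$ imposes (6) with $\omega>0$, then $(z_i(t),v_i(t))$ converges to a single pair in $\bar{\mathcal Z}_i$.

The corresponding statement in [16] assumes that $\bar y_i(t)$ is eventually constant. Neither statement gives arrival at the reference, and (6) can in fact prevent arrival for every $\omega\ge0$. An agent whose contingency cost has reached zero never moves again, even if it blocks the only corridor available to another agent. Algorithm 2 therefore omits (6).

**Definition 2 (Clearance).** The task has *clearance* $c\ge0$ if there are continuous paths $\gamma_i:[0,1]\to\mathbb R^{n_p}$ from $C_iz_i(0)$ to $p_i^{\rm ref}$ such that, for each $s$, the balls $\mathbb B(\gamma_i(s),r_i+c)$ are pairwise disjoint and lie in $\mathcal W$.

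No agent needs to know these paths, and they need not respect the dynamics.

**Definition 3 (Configuration graph).** A tuple $\mathbf a\in\Lambda^M$ is *legal* if the tiles $K_i(a_i)$ are pairwise disjoint and lie in $\mathcal W$. Two legal tuples are adjacent if they differ by a step of length $h$ of one agent.

This graph is finite. If the task has clearance $2\lambda$, then $\mathbf a^*=(a_i^*)_i$ is legal. Let $\mathcal C$ be its connected component and $D$ the diameter of $\mathcal C$.

**Lemma 2 (No traps).** In the setting of Section 5.2, let Assumptions 1–3 hold and let the task have clearance $2\lambda$. Let $\tau\in\bigcap_iI_i(t_i)$. Whatever feasible maneuvers have been selected, every tuple $\mathbf a$ with $C_iz_i(t_i)\in Q(a_i)$ for all $i$ belongs to $\mathcal C$.

**Theorem 3 (Arrival at the references).** In the setting of Section 5.2, let Assumptions 1–5 hold and let all agents run Algorithms 1 and 2. Let $T^*$ be the first time from which all agents stay parked forever, so that $x_i(\tau)\in E_i(z_i^{\rm ref})$ for all $i$ and all $\tau\ge T^*$.

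(i) If the task has clearance $2\lambda$, then against every adversary

$$\Pr(T^*>m\Theta)\le(1-\pi_0^{\,n})^m\qquad\forall m\in\mathbb Z_+,$$

where $\Theta=2(N+1)\Delta\,(M(D+2)+2)$ and $n=M(\lfloor\Theta/T_{\min}\rfloor+1)$. In particular, $T^*$ is finite almost surely and has finite mean.

(ii) If $T^*$ is finite in some execution, then the task has clearance $0$.

The sufficient and the necessary condition thus differ only by the margin $2\lambda$. The resulting bound on the mean of $T^*$ is exponential in $n$, so the theorem establishes completeness but not efficiency.

The last result shows that (8) does not waste sensing range. Consider two agents of radius $r$ on a line, with $\ddot p=u$, $|u|\le a_{\max}$, and speed limit $\nu_{\max}$. Each detects the other only within distance $\rho$, and scans arrive with delay $T_{\rm d}$. The agents start more than $\rho$ apart and approach each other at full speed. Their controllers *sustain full speed* if each agent keeps its velocity for as long as it has received no detection.

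**Proposition 2 (Optimal sensing range).** Let $\rho^*=2r+2\nu_{\max}T_{\rm d}+\nu_{\max}^2/a_{\max}$.

(i) If $\rho\le\rho^*$, all communication-free controllers that sustain full speed lead to a collision, even with a common clock and exact state measurements.

(ii) If $\rho>\rho^*$, Algorithm 1 can be designed to sustain full speed and avoid collisions, using only the neighbor's position and unsynchronized clocks.

## 7 Case study

This section verifies the assumptions analytically for a disturbed version of the drag model simulated in [16].

### 7.1 Setup

The agent index is dropped. The plant is

$$\dot p=\nu,\qquad\dot\nu=u-c_d\|\nu\|\nu+w,\qquad\|w\|\le\bar w.$$

The nominal model is a double integrator with state $z=(\bar p,\bar\nu)$. Its acceleration $v$ is held for a period $T$, and its constraints are $\|v\|\le a_0$ and $\|\bar\nu\|\le\nu_0$. Let $e$ be the position error relative to the continuous-time nominal trajectory, with $e(0)=\dot e(0)=0$. For a gain $\kappa>0$, the feedback

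$$u=v+c_d\|\nu\|\nu-\kappa^2e-2\kappa\dot e$$

gives $\ddot e+2\kappa\dot e+\kappa^2e=w$. The impulse response $s\exp(-\kappa s)$ has $L^1$ norm $\kappa^{-2}$, and its derivative has $L^1$ norm below $\kappa^{-1}$. Hence $\|e\|\le\bar w/\kappa^2$ and $\|\dot e\|\le\bar w/\kappa$. Speed and input limits $\nu_{\max}$ and $u_{\max}$ are respected if

$$\nu_0+\bar w/\kappa\le\nu_{\max},\qquad a_0+c_d\nu_{\max}^2+3\bar w\le u_{\max}.$$

Bounded errors in $c_d$ or in the agent's own state estimate can be absorbed into $w$.

Put $\varepsilon=2\bar w/\kappa^2+a_0T^2$ and $\varepsilon'=\bar w/\kappa+a_0T$. Assumption 1 holds with

$$E(z)=\{x\in\mathcal X:\|p-\bar p\|\le\varepsilon/2+T\|\bar\nu\|,\ \|\nu-\bar\nu\|\le\varepsilon'\}.$$

Let $\varrho$ be a continuous nondecreasing braking allowance with $\varrho(0)=0$. In (9), choose

$$P(z)=\square\big(\bar p,\max\{\varepsilon,\varepsilon/2+T\|\bar\nu\|\}\big),\qquad\Omega(x)=\square\big(p,4\varepsilon+\varrho(\|\nu\|)\big),$$

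and set $G(z)=\bigcap_{x\in E(z)}\Gamma(x)$. Suppose that the positions and velocities of neighbors are measured with errors at most $\eta$ and $\eta'$. Choose $h$ with

$$h/2>2\eta+5\varepsilon+\varrho(\varepsilon'+2\eta'). \tag{11}$$

### 7.2 Sensing

From a measurement $(\hat p,\hat\nu)$, form

$$\hat\Gamma=K\big\langle\square(\hat p,\eta+4\varepsilon+\varrho(\|\hat\nu\|+\eta'))\big\rangle.$$

This set contains the true generated set, so (4) is sound. If the neighbor has a nominal rest state at $\bar p$, then (11) places the box in the interior of $\square(\bar p,h/2)$. Hence $\hat\Gamma\subseteq\Sigma(\bar p)$ and $\|\hat p-\bar p\|<\lambda/2$.

Let agent $i$ raise an alarm when $\|\hat p_j-C_iz_i(t)\|\le r_i+r_j+\frac72\lambda$ for some detected $j$. Assumptions 2 and 5 then hold if the range is at least $\max\{2R_{\max},r_i+r_j+4\lambda\}$ for all pairs and scans arrive with bounded gaps and bounded windows.

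### 7.3 Maneuver library

Call $z$ *slow* if $T\|\bar\nu\|\le\varepsilon/2$. For slow states,

$$B(z)=K\langle\square(\bar p,\varepsilon)\rangle,\qquad G(z)\supseteq K\langle\square(\bar p,3\varepsilon)\rangle\supseteq B(z). \tag{12}$$

For a sufficiently large even $N$, the nominal model can traverse any segment of length at most $\lambda$ monotonically, from rest to rest, through slow states. It suffices to accelerate uniformly for $N/2$ steps and then brake uniformly. All library maneuvers are of this kind. Assumption 4(a) follows from (11). Footprints and condition (5b) are checked as follows.

*Centering.* Move from $\bar p\in Q(a)$ to $a$. Each coordinate of $\bar p-a$ shrinks without changing sign, so the footprints decrease. Then (12) gives (5b).

*Approach.* Place the door at the point of $\square(a,h/2-2\varepsilon)$ nearest to the target position. On the way there, every footprint equals $K(a)$.

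*Crossing to a neighbor $b$.* Only the tiles $K(a)$ and $K(b)$ occur. From the door onward, $\square(\bar p,3\varepsilon)$ meets $Q(b)$, so $K(b)\subseteq G(z)$. By monotonicity, if a later footprint uses $K(a)$, then so does the current one, and hence $K(a)\subseteq G(z)$.

*Crossing to the reference.* The coordinates of $\bar p-a$ grow in magnitude without changing sign, so all footprints lie in $B(z^{\rm ref})$. Any two positions on the segment are within $2\varepsilon$ in the maximum norm. Then (12) gives (5b) and $B(z^{\rm ref})\subseteq G(z^{\rm d})$.

This verifies Assumption 4. If the agents start at rest and the task has clearance $2\lambda$, then (10) gives Assumption 3 with $S_i(0)=B_i(z_i(0))$.

The right-hand side of (11) tends to zero with $\bar w$, $\eta$, $\eta'$, and $T$. Thus every task with positive clearance in a bounded workspace is solved from rest, safely and almost surely, once these quantities are small enough. The required clearance does not depend on the delays or on the number of agents.

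## 8 Conclusions and outlook

The keep-and-claim update preserves recursive feasibility and collision avoidance without exact models, exact or current measurements, or a common clock. With rounded sets and occasional random choices, it also solves every task of sufficient clearance under the stated timing and maneuverability assumptions.

Safety still requires that all agents follow the rule and that reports are sound. Arrival additionally uses a common lattice and bounded asynchrony, and its time bound is exponential. Faster deadlock resolution, arrival under unbounded asynchrony, and numerical and experimental evaluation remain to be addressed.

## Appendix

### A. Auxiliary lemmas

**Lemma 3 (Shifted maneuver).** If $Y_i(t)$ is feasible at step $t$, then (7) can be satisfied at step $t+1$, and $Y_i(t)^+$ is feasible at step $t+1$ for every report.

*Proof.* Write $Y=Y_i(t)=(z_k,v_k)_{k=0}^N$. By (1), $z_i(t+1)=z_1$. Since $y_N$ is an equilibrium pair, $Y^+$ satisfies (5a). Condition (5b) for $Y^+$ at indices $(k,l)$ is condition (5b) for $Y$ at $(\min\{k+1,N\},\min\{l+1,N\})$. Hence $Y^+$ is a maneuver.

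By (5c), and by (5b) with $k=1$,

$$B_i(Y^+)\subseteq S_i(t)\cap G_i(z_i(t+1)).$$

So a set $L_i(t+1)$ satisfying (7) exists, and for every such set $B_i(Y^+)\subseteq L_i(t+1)\subseteq S_i(t+1)$. ∎

For a tuple of positions $\mathbf q$, let $A(\mathbf q)=\{\mathbf a\in\Lambda^M:q_i\in Q(a_i)\ \forall i\}$. Call $\mathbf q$ *regular* if all tuples in $A(\mathbf q)$ are legal.

**Lemma 4 (Paths of regular tuples).** If $\mathbf q(s)$, $s\in[0,1]$, is a continuous path of regular tuples, then all sets $A(\mathbf q(s))$ lie in one component of the configuration graph.

*Proof.* The set $A(\mathbf q)$ is a product over the $Mn_p$ coordinates, and each factor consists of one lattice value or two consecutive ones. If $\mathbf q$ is regular, $A(\mathbf q)$ is therefore nonempty and connected in the graph, and determines a component.

The cells are closed and locally finite, so $A(\mathbf q')\subseteq A(\mathbf q)$ for all $\mathbf q'$ near $\mathbf q$. The component determined by $\mathbf q(s)$ is thus locally constant in $s$, and hence constant. ∎

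### B. Proof of Theorem 1

Assumption 3 gives a feasible maneuver at step $0$. Lemma 3 and induction give one at every later step. The shifted maneuver keeps its terminal pair, so it satisfies (6) with equality. By Section 4.2, it extends to a feasible point of the FHOCP. ∎

### C. Proof of Lemma 1

By Theorem 1, (1) holds at all steps, so Assumption 1 applies. Assumption 3 and (3), (7), (8) give $S_i(t)\subseteq G_i(z_i(t))$. With (2), this yields

$$S_i(t)\subseteq G_i(z_i(t))\subseteq\Gamma_i[s] \tag{C.1}$$

for all $s\in I_i(t)$ at which agent $i$ is present.

Adjoin an artificial instant $-1$ to $\mathbb T$. Set $\Gamma_i[-1]=S_i(0)$ for initial agents and $\Gamma_i[-1]=\emptyset$ for the others.

**Claim.** If $q\in S_i(t_i)$, there is an instant $s_{ij}\le\tau$ such that

$$q\notin\Gamma_j[s_{ij}],\qquad q\in\Gamma_i[s]\quad\forall s\in[s_{ij},\tau]. \tag{C.2}$$

Let $k$ be the smallest index such that $q\in S_i(l)$ for all $l\in\mathbb Z_k^{t_i}$. By (C.1), $q\in\Gamma_i[s]$ on $[\tau_i(k),\tau]$.

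*Case 1: $k\ge1$.* Then $q\notin S_i(k-1)$, so $q\notin L_i(k)$, and (8) gives $q\in F_i(k)\cap H_i(k)$. By (3) and (C.1), $q\in\Gamma_i[s]$ on all of $[\tau_i(\sigma_i(k)),\tau]$. Assumption 2 supplies an instant $s_{ij}$ in this interval with $q\notin\Gamma_j[s_{ij}]$.

*Case 2: $k=0$ and agent $i$ is initial.* Take $s_{ij}=-1$. The sets assigned to that instant are pairwise disjoint by Assumption 3.

*Case 3: $k=0$ and agent $i$ joined later.* Take $s_{ij}=\tau_i(0)$ and use Assumption 3.

This proves the claim. Now suppose that $q\in S_i(t_i)\cap S_j(t_j)$. Apply the claim to both agents, and assume by symmetry that $s_{ij}\le s_{ji}$. The second part of (C.2) for agent $i$ gives $q\in\Gamma_i[s_{ji}]$. The first part for agent $j$ gives $q\notin\Gamma_i[s_{ji}]$, a contradiction. ∎

### D. Proof of Theorem 2

Let agent $i$ be present at $\tau\in I_i(t_i)$. Theorem 1 and Assumption 1 give the state and input constraints. By (2), (5b), and (5c),

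$$\mathbb B(p_i(\tau),r_i)\subseteq B_i(z_i(t_i))\subseteq S_i(t_i)\cap\mathcal W. \tag{D.1}$$

The sets $S_i(t_i)$ are pairwise disjoint by Lemma 1. ∎

### E. Proof of Proposition 1

Write $y_i(t)=(z_i(t),v_i(t))$. Since $\ell_i^{\rm c}(0)=0$,

$$J_i^{\rm c}(Y_i(t)^+)=J_i^{\rm c}(Y_i(t))-\ell_i^{\rm c}(y_i(t)-\bar y_i(t)).$$

Summing (6) and using $J_i^{\rm c}\ge0$, as in the finite-length argument associated with Caristi's inequality [3], gives

$$\sum_{t\ge0}\Big(\ell_i^{\rm c}(y_i(t)-\bar y_i(t))+\omega\|\bar y_i(t+1)-\bar y_i(t)\|\Big)\le J_i^{\rm c}(Y_i(0)).$$

Thus $\bar y_i(t)$ is a Cauchy sequence in the closed set $\bar{\mathcal Z}_i$. Moreover, $\alpha_i(\|y_i(t)-\bar y_i(t)\|)\to0$, so $y_i(t)$ has the same limit. ∎

### F. Proof of Lemma 2

Consider any time, with local steps $t_i$. Every tuple $\mathbf q\in\prod_iP_i(z_i(t_i))$ is regular. Indeed, $q_i\in Q(a_i)$ implies $K_i(a_i)\subseteq B_i(z_i(t_i))$ by (9). These footprints lie in $\mathcal W$ and are pairwise disjoint, by (D.1) and Lemma 1.

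The product is convex and contains both the true and the nominal positions. Hence the following continuous path consists of regular tuples:

1. the segment from the nominal to the true positions at time $0$;
2. the true motion on $[0,\tau]$;
3. the segment from the true to the nominal positions at time $\tau$.

The path of Definition 2 also consists of regular tuples, because $q\in Q(a)$ implies $K_i(a)\subseteq\mathbb B(q,r_i+\lambda)$. Both paths start at $(C_iz_i(0))_i$. Lemma 4, applied to their concatenation, puts $\mathbf a$ and $\mathbf a^*$ in the same component. ∎

### G. Proof of Theorem 3

**Part (i).** Fix a time $\tau_0$ and condition on the history up to and including the decisions at $\tau_0$. The proof constructs a *guide*: a rule that prescribes an available option for each later decision of an awake agent, as a function of the global history. If all draws agree with the guide, then $T^*\le\tau_0+\Theta$, whatever the adversary does. The guide is only a device of the proof.

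Unless stated otherwise, the guide prescribes O1. It prescribes O3 only in Phase 4. An agent *rests* if its current maneuver is constant. A maneuver followed by O1 leads to rest after $N$ steps. A resting agent stays at rest under O1, so an unintended alarm causes no motion. Put $\theta=(N+1)\Delta$.

*Centering.* Let an awake agent rest at $z$. By (7) and (8), its safe set contains $B_i(z)$, so its centering maneuver is feasible. Including the wait for its next step, it rests at some $o_i(a)$ within time $\theta$.

*Transfer.* Let an awake agent $i$ rest at $o_i(a)$, let all other agents rest at positions $\bar p_j$, and let $g$ be a target as in Assumption 4(c) with

$$B_i(g)\cap\Sigma_j(\bar p_j)=\emptyset\qquad\forall j\ne i. \tag{G.1}$$

The approach maneuver is feasible, since its footprint is $K_i(a)=B_i(o_i(a))$. The agent therefore reaches the door within time $\theta$.

Within a further time $\Delta$, it receives an accurate report whose window begins no earlier than its arrival at the door. At that step, $H_i(t)=G_i(z^{\rm d})\supseteq B_i(g)$, and (G.1) gives $B_i(g)\subseteq F_i(t)$. Also $L_i(t)\supseteq B_i(z^{\rm d})=K_i(a)$, because $B_i(z^{\rm d})$ is a nonempty union of tiles contained in $K_i(a)$. By (8), the crossing maneuver is feasible, and the guide prescribes it. The whole transfer takes at most $2\theta$.

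**Phase 1: stopping.** All agents continue until they rest, which takes at most $N\Delta$. Let $\mathcal A$ be the set of agents that are then not at their reference states. These agents are awake, and the guide centers all of them at once. The phase takes at most $2\theta$.

**Phase 2: rearranging.** This phase proceeds in rounds. At the start of a round, each $i\in\mathcal A$ is awake and rests at some $o_i(a_i)$. Each $j\notin\mathcal A$ rests at its reference; put $a_j=a_j^*$.

By Lemma 2, a path of at most $D$ edges leads from $\mathbf a$ to $\mathbf a^*$ in the configuration graph. Delete the moves of the agents outside $\mathcal A$, and treat the remaining moves one at a time, in order.

Consider a move of agent $i$ from $a$ to $b$. The other agents of $\mathcal A$ rest at the lattice points that the original path assigns to them at this move. By legality and (10), $b$ is free and $K_i(b)$ misses their shadows. There are two cases.

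*Case 1: $K_i(b)$ also misses $\Sigma_j(p_j^{\rm ref})$ for all $j\notin\mathcal A$.* Then (G.1) holds for $g=o_i(b)$, and the guide performs the transfer.

*Case 2: $K_i(b)$ meets $\Sigma_j(p_j^{\rm ref})$ for some $j\notin\mathcal A$.* Since $K_i(b)\subseteq\mathbb B(b,r_i+\lambda/2)$, (10) gives

$$\|a-p_j^{\rm ref}\|\le h+(r_i+\tfrac12\lambda)+(r_j+\tfrac32\lambda)\le r_i+r_j+3\lambda.$$

All agents keep resting for time $\Delta$. By Assumption 5(b), agent $j$ receives an alarm during that time, so it is awake at its next step. The guide centers it, adds it to $\mathcal A$, and starts a new round. This takes at most $\Delta+\theta\le2\theta$.

Each restart enlarges a nonempty set $\mathcal A$, so there are at most $M$ rounds, each of duration at most $2\theta(D+1)$. After the last round, every $i\in\mathcal A$ rests at $o_i(a_i^*)$.

**Phase 3: reaching the references.** The shadows $\Sigma_j(p_j^{\rm ref})$ lie in $\mathcal W$ and are pairwise disjoint, by (10) and the clearance. Each contains both $B_j(z_j^{\rm ref})$ and $\Sigma_j(a_j^*)=K_j(a_j^*)$. Hence (G.1) holds for $g=z_i^{\rm ref}$ whenever every other agent $j$ rests at $o_j(a_j^*)$ or at $z_j^{\rm ref}$. The agents of $\mathcal A$ transfer to their references one after another, in total time at most $2\theta M$.

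**Phase 4: parking.** All agents rest for time $\Delta$. The clearance gives $\|p_i^{\rm ref}-p_j^{\rm ref}\|>r_i+r_j+4\lambda$. By Assumption 5(c), no further alarm occurs while all agents remain at rest. Each awake agent now takes O3 at its next step. The phase takes at most $2\Delta\le2\theta$. Afterwards no nominal state changes and no alarm occurs, so all agents stay parked forever.

The four phases take at most $2\theta\,(1+M(D+1)+M+1)=\Theta$.

**Probability estimate.** By Assumption 5(a), at most $n$ decisions are made in $(\tau_0,\tau_0+\Theta]$. Order them by time, breaking ties by agent index. If all earlier decisions have agreed with the guide, the next prescribed option is available and is drawn with conditional probability at least $\pi_0$. Successive conditioning shows that all of them agree with the guide with probability at least $\pi_0^n$.

This bound holds for every history at $\tau_0$. Applying it at $\tau_0=0,\Theta,\dots,(m-1)\Theta$ proves (i).

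**Part (ii).** Take the three-part path of Appendix F with $\tau=T^*$. Its construction does not use the clearance hypothesis. It leads from $(C_iz_i(0))_i$ to $(p_i^{\rm ref})_i$ through regular tuples. At a regular tuple, the bodies lie in pairwise disjoint tiles inside $\mathcal W$. Hence the task has clearance $0$. ∎

### H. Proof of Proposition 2

**Part (i).** Both agents keep their velocities until time $T_{\rm d}$ after their distance first equals $\rho$. Their signed distance is then $\rho-2\nu_{\max}T_{\rm d}$. The closing speed is $2\nu_{\max}$ and decreases at a rate of at most $2a_{\max}$. During the next $\nu_{\max}/a_{\max}$ time units, the signed distance therefore drops by at least $\nu_{\max}^2/a_{\max}$, to at most $2r$. By continuity, the bodies meet.

**Part (ii).** Each agent uses the exact sampled model with its own period $T\le(\rho-\rho^*)/(10\nu_{\max})$ and a horizon $N\ge1+\lceil\nu_{\max}/(a_{\max}T)\rceil$. Choose

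$$\Gamma(x)=\mathbb B(p,\rho/2),\quad G(z)=\mathbb B(\bar p,\rho/2-\nu_{\max}T),\quad B(z)=\mathbb B(\bar p,r+\nu_{\max}T).$$

An agent moves by at most $\nu_{\max}T$ between samples, so Assumption 1 and (2) hold. Take $S(0)=G(z(0))$ and the largest kept sets. The two initial sets are disjoint.

Let $m=\lceil T_{\rm d}/T\rceil$. Use empty reports for $t<m$, and the reports (4) with $\sigma(t)=t-m$ otherwise. They are sound by Remark 1. As long as nothing has been detected,

$$S(t)\supseteq\bigcap_{k=\max\{0,t-m\}}^{t}G(z(k)).$$

Consider the plan that holds full speed for one step and then brakes uniformly over $\lceil\nu_{\max}/(a_{\max}T)\rceil$ steps. Its positions, together with those of the previous $m$ steps, lie in an interval of length at most

$$d=\nu_{\max}T_{\rm d}+\frac{\nu_{\max}^2}{2a_{\max}}+3\nu_{\max}T.$$

The choice of $T$ gives $d+r+\nu_{\max}T\le\rho/2-\nu_{\max}T$. Hence $B(z')\subseteq G(z)$ for any two of these states, which proves (5b) and (5c). The agent can select this maneuver at every step until it receives a detection, so it sustains full speed. Theorem 2 gives collision avoidance. ∎

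## References

[1] J. P. Alsterda, M. Brown, J. C. Gerdes. Contingency model predictive control for automated vehicles. *American Control Conference*, 2019.

[2] M. Boldrer, Á. Serra-Gómez, L. Lyons, V. Krátký, J. Alonso-Mora, L. Ferranti. Rule-based Lloyd algorithm for multi-robot motion planning and control with safety and convergence guarantees. arXiv:2310.19511.

[3] J. Caristi. Fixed point theorems for mappings satisfying inwardness conditions. *Trans. Amer. Math. Soc.* 215, 1976.

[4] M. Herlihy, N. Shavit. *The Art of Multiprocessor Programming*. Morgan Kaufmann, 2008. The mutual exclusion problem goes back to [5].

[5] E. W. Dijkstra. Solution of a problem in concurrent programming control. *Commun. ACM* 8, 1965.

[6] K. Kondo et al. Robust MADER: Decentralized multiagent trajectory planner robust to communication delay in dynamic environments. arXiv:2303.06222.

[7] D. Kornhauser, G. Miller, P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 1984.

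[8] L. Lamport. The mutual exclusion problem, Parts I and II. *J. ACM* 33, 1986.

[9] J. R. Marden, H. P. Young, L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.* 52, 2014.

[10] D. Q. Mayne, S. V. Raković, R. Findeisen, F. Allgöwer. Robust output feedback model predictive control of constrained linear systems. *Automatica* 42, 2006.

[11] D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41, 2005.

[12] K. Okumura, Y. Tamura, X. Défago. Time-independent planning for multiple moving agents. *AAAI*, 2021.

[13] G. Schildbach. Contingency model-based control (CMC) for communicationless cooperative collision avoidance in robot swarms. *Automatica* 194, 113265, 2026.

[14] B. Şenbaşlar, G. S. Sukhatme. Asynchronous real-time decentralized multi-robot trajectory planning. *IROS*, 2022.

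[15] K. Shah, G. Angeris, M. Schwager. Reciprocal multi-robot collision avoidance with asymmetric state uncertainty. arXiv:2107.10956.

[16] M. Studt, G. Schildbach. Decentralized contingency MPC based on safe sets for nonlinear multi-agent collision avoidance. arXiv:2605.10738, 2026.

[17] M. Studt, G. Schildbach. Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems. arXiv:2608.30874, 2026.

[18] M. Studt, G. Schildbach. Predictive safety filtering for communication-free learning-based nonlinear multi-agent systems. arXiv:2612.07311, 2026.

[19] J. Tordesillas, J. P. How. MADER: Trajectory planner in multi-agent and dynamic environments. arXiv:2010.11061.

[20] R. Yared, X. Défago, J. Iguchi-Cartigny, M. Wiesmann. Collision prevention platform for a dynamic group of asynchronous cooperative mobile robots. *Journal of Networks*, 2007.

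[21] H. P. Young. Learning by trial and error. *Games and Economic Behavior* 65, 2009.

[22] D. Zhou, Z. Wang, S. Bandyopadhyay, M. Schwager. Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells. *IEEE Robotics and Automation Letters* 2, 2017.
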